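\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\hbx}{\hat{\mathbf{x}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
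\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\oOm}{\overline{\Omega}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Proof}{\noindent\underline{Proof:} }
\newcommand{\Qed}{q.e.d.\par\bigskip}

\title{Global minimization of a non-convex quadratic function\\ over a bounded set with a self-concordant barrier:\\ an approximation ratio linear in the barrier parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the global minimization of an arbitrary quadratic function over a bounded convex set in $\R^n$ that is given by a self-concordant barrier with parameter $\nu$. Errors are measured relative to the range of the function on the set. The classical method minimizes over a Dikin ellipsoid and has approximation ratio $\cO(\nu^2)$.

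We give a deterministic interior-point method with ratio $\cO(\nu)$. Started near the analytic center, and in exact arithmetic, it evaluates the barrier $\cO(\nu\log 2\nu)$ times, whatever the dimension and the objective. It rests on the observation that a local minimizer of the barrier problem yields a global minorant of the objective that depends on a single linear function.

We prove that the order $\nu$ is optimal for general barriers. For $\nu\geq 64$, a ratio below $\nu/49$ requires a number of barrier evaluations that is exponential in $n/\nu$. When the barrier is given by an evaluation routine, such a ratio is NP-hard for each fixed square number $\nu\geq 64$.

The method extends to polynomials of fixed degree $d\geq 3$, with ratio $\cO(\nu^{d/2}\,n^{(d-2)/2})$.
\end{abstract}

\section{Introduction}

\subsection{Problem statement}\label{sec:statement}

Let $\Omega\subset\R^n$ be non-empty, open, bounded and convex. Our subject is the program
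\begin{equation}
	\tag{\textsf{QP}}\label{eqn:QP}
	\min_{\bx\in\oOm}\quad q(\bx):=\frac12\,\bx\T\bQ\,\bx+\bc\T\bx\,.
\end{equation}
The symmetric matrix $\bQ$ and the vector $\bc$ are arbitrary. We write $q_{\min}$ and $q_{\max}$ for the extreme values of $q$ on $\oOm$, and $R:=q_{\max}-q_{\min}$ for its range. A point $\hbx\in\oOm$ has \emph{ratio} $\alpha\geq1$ if
\begin{align*}
	q(\hbx)-q_{\min}\leq\Big(1-\frac1\alpha\Big)R\,,\qquad\text{or equivalently,}\qquad q_{\max}-q(\hbx)\geq\frac R\alpha\,.
\end{align*}
This is the customary measure for non-convex programs \cite{Vavasis92,BellareRogaway}. It does not change when the objective is shifted or scaled by a positive factor.

We work under two conditions.
\begin{enumerate}
	\item We can evaluate the gradient and the Hessian of a self-concordant barrier $\Gamma$ for $\Omega$, with known parameter $\nu\geq1$.
	\item We know a point $\bx_0\in\Omega$ near the analytic center, in the sense that the Newton decrement of $\Gamma$ at $\bx_0$ is at most $1/9$.
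\end{enumerate}
The cost of our method is counted in barrier evaluations and in exact arithmetic operations, including square roots. We prove the following.
\begin{itemize}
	\item A point of ratio $216\,(1+\sqrt\nu)^2$ can be computed with $\cO(\nu\log2\nu)$ barrier evaluations (Theorem~\ref{thm:main}).
	\item For general barriers with $\nu\geq64$, a ratio below $\nu/49$ needs a number of evaluations exponential in $n/\nu$ (Theorem~\ref{thm:oracle}). It is NP-hard for each fixed square number $\nu\geq 64$, when the barrier is given by an evaluation routine (Theorem~\ref{thm:NP}).
	\item For polynomial objectives of fixed degree $d\geq3$, a point of ratio $\cO(\nu^{d/2}n^{(d-2)/2})$ can be computed at a cost polynomial in $n$ and $\nu$ (Theorem~\ref{thm:poly}).
\end{itemize}

Remark: The second condition does not involve the objective. The usual preliminary stage of a path-following method produces such a point from any point of $\Omega$ \cite[Section~4.2]{NesterovLectures}.

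\subsection{Interpretation of the problem}

Problem \eqref{eqn:QP} combines a non-convex objective with any bounded feasible set to which the theory of interior-point methods applies. For $m$ linear or convex quadratic inequalities one has $\nu=m$. For $m$ second-order cones one has $\nu=2m$, and for $m$ exponential cones $\nu=3m$. A linear matrix inequality of order $k$ has $\nu=k$, and so does a hyperbolic inequality of degree $k$ \cite{NN,Guler}. Parameters add when sets are intersected. Linear equations are handled by passing to the affine subspace that they define.

The parameter $\nu$ can be far smaller than $n$. It is well known that it governs the number of iterations for convex objectives. Our results say that it also governs the accuracy that can be guaranteed for non-convex quadratic objectives, and that the dependence is linear.

\subsection{Motivation of the problem}

Problems of the form \eqref{eqn:QP} arise as step computations in nonlinear programming when the exact Hessian is used. They are NP-hard already for a box. Earlier work has dealt with this in three ways.

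\paragraph{With ellipsoids.}
A quadratic function can be minimized globally over an ellipsoid. The Dikin ellipsoid at the analytic center lies in $\oOm$, and it covers $\oOm$ after enlargement by the factor $\nu+2\sqrt\nu$ \cite{NesterovLectures}. The ratio obtained is the square of that factor. Quadratic bounds of this type were proved for polytopes by Ye \cite{Ye92} and Vavasis \cite{Vavasis93}, and for convex quadratic constraints by Fu, Luo and Ye \cite{FuLuoYe}. The recent preprint \cite{SharpDikin} sharpens the ellipsoids for $m$ convex quadratic constraints, and its ratio is still of order $m^2$. The enlargement factor must be of order $\nu$ already for a simplex. We know of no published bound below the order $\nu^2$ that holds for all barriers.

\paragraph{With additional structure.}
Semidefinite relaxations give a constant ratio for boxes \cite{Nesterov98,Ye99}, and the ratio $\cO(\log m)$ for $m$ concentric ellipsoids \cite{NRT}. For ellipsoids with different centers, Tseng's bound \cite{Tseng} depends on how deep the origin lies in each of them. Vavasis \cite{Vavasis92} gives an approximation scheme for polytopes when $\bQ$ has a fixed number of negative eigenvalues. For the squared diameter of a convex body given by an oracle, the attainable factor is of order $n/\log n$ \cite{Brieden}.

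\paragraph{With convexity from the barrier.}
Neuenhofen \cite{Neuenhofen} adds logarithmic barriers for a box and a trust-region to $q$. He minimizes the sum in polynomial time, under the hypothesis that half of the box barrier already makes $q$ convex on the whole domain. His motivation is that the barrier problem
\begin{align}
	\min_{\bx\in\Omega}\quad q(\bx)+\tau\,\Gamma(\bx)\,,\qquad\tau>0\,,\label{eqn:barrierproblem}
\end{align}
has the correct inertia, $\bQ+\tau\nabla^2\Gamma(\bx)\succeq0$, at each of its local minimizers. Approximate points of this kind can be computed without any convexity \cite{Ye98,HaeserLiuYe,DvurechenskyStaudigl}. In those works they serve as approximate solutions of the local optimality conditions.

\paragraph{New approach.}
We start from the motivation in \cite{Neuenhofen}, drop the hypothesis, and ask what correct inertia at one stationary point $\bx$ of \eqref{eqn:barrierproblem} says about the whole domain. The answer is Theorem~\ref{thm:minorant}: on all of $\oOm$, the objective is bounded below by a function of the single linear quantity $\gamma(\bz)=\nabla q(\bx)\T(\bz-\bx)$. A much better point than $\bx$ can only lie where $\gamma$ is large and positive.

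We therefore \emph{maximize} the linearized objective, which is a convex problem. If the maximum of $\gamma$ is $\cO(\tau\nu)$, then $\bx$ is within $\cO(\tau\nu^2)$ of the global minimum. Otherwise $q$ varies by an amount of order $\tau\nu$ along a known segment, and the segment contains a point that far below $q_{\max}$. The quotient of these two amounts is $\nu$.

Maximizing a linear function that is derived from a local minimizer is familiar from Tuy's concavity cuts \cite{Tuy}. What we add is the minorant for indefinite objectives and general barriers, the ratio that follows from it, and the matching lower bounds.

\section{Preliminaries}

This section collects the results that we quote, and then derives the two inequalities on which the method is built.

\subsection{Notation and definitions}

We write $\bg(\bx):=\nabla\Gamma(\bx)$ and $\bH(\bx):=\nabla^2\Gamma(\bx)$. The local norm and its dual are
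\begin{align*}
	\|\bh\|_{\bx}:=\sqrt{\bh\T\bH(\bx)\,\bh}\,,\qquad\|\ba\|^*_{\bx}:=\sqrt{\ba\T\bH(\bx)^{-1}\ba}\,.
\end{align*}
The Euclidean norm is $\|\cdot\|_2$, and $t_+:=\max\{t,0\}$.

\begin{defn}[Self-concordant barrier \cite{NN}]
	A convex function $\Gamma\in C^3(\Omega)$ is a self-concordant barrier with parameter $\nu$ if it tends to infinity at the boundary of $\Omega$, and if
	\begin{align*}
		|D^3\Gamma(\bx)[\bh,\bh,\bh]|\leq2\,\|\bh\|_{\bx}^3\,,\qquad\big(\bg(\bx)\T\bh\big)^2\leq\nu\,\|\bh\|_{\bx}^2
	\end{align*}
	for all $\bx\in\Omega$ and $\bh\in\R^n$.
\end{defn}

Since $\Omega$ is bounded, $\bH(\bx)$ is positive definite. The second condition of Section~\ref{sec:statement} reads $\|\bg(\bx_0)\|^*_{\bx_0}\leq1/9$. Throughout, we abbreviate
\begin{align*}
	\theta:=(1+\sqrt\nu)^2\,,\qquad\text{so that}\qquad4\leq\theta\leq4\nu\,.
\end{align*}

\begin{defn}[Spread]
	The spread of a finite non-empty set $\cL\subset\oOm$ is
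	\begin{align*}
		\spr(\cL):=\max_{\bx\in\cL}q(\bx)-\min_{\bx\in\cL}q(\bx)\,.
	\end{align*}
\end{defn}

The best point of $\cL$ lies at least $\spr(\cL)$ below $q_{\max}$. Slopes produce spread, because every quadratic function satisfies
\begin{align}
	\nabla q(\bx)\T(\by-\bx)=4\,q\Big(\frac{\bx+\by}2\Big)-3\,q(\bx)-q(\by)\,.\label{eqn:threepoint}
\end{align}
In absolute value, the right-hand side is at most four times the spread of the three points.

\subsection{Tools for self-concordant barriers}

The next two results are standard. They can be found in \cite[Sections~4.1 and~4.2]{NesterovLectures}.

\begin{lem}\label{lem:standard}
	Let $\bx\in\Omega$, $\bh\in\R^n$ and $r:=\|\bh\|_{\bx}$.
	\begin{enumerate}
		\item[(a)] If $r\leq1$, then $\bx+\bh\in\oOm$. If $r\leq1/2$, then $\bx+\bh\in\Omega$ and
		$$\Gamma(\bx+\bh)\leq\Gamma(\bx)+\bg(\bx)\T\bh+r^2\,.$$
		\item[(b)] If $\bx+\bh\in\Omega$, then $\big(\bg(\bx+\bh)-\bg(\bx)\big)\T\bh\geq r^2/(1+r)$.
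		\item[(c)] If $\bx+\bh\in\oOm$, then $\bg(\bx)\T\bh\leq\nu$.
		\item[(d)] The starting point satisfies $\Gamma(\bx_0)\leq\Gamma(\bx)+1$.
	\end{enumerate}
\end{lem}

\begin{thm}[Path-following]\label{thm:path}
	Let $\varepsilon>0$, and let the range of $\bz\mapsto\ba\T\bz$ on $\oOm$ be at most $V$. Started from $\bx_0$, the short-step path-following method finds $\by\in\Omega$ with
	$$\ba\T\by\geq\max_{\bz\in\oOm}\ba\T\bz-\varepsilon$$
	in $\cO\big(\sqrt\nu\,\log(2+\nu V/\varepsilon)\big)$ Newton steps.
\end{thm}

We also use symmetric Gaussian elimination. In $\cO(n^3)$ operations it either confirms that a symmetric matrix $\bM$ is positive semidefinite, or returns a vector $\bu$ with $\bu\T\bM\bu<0$.

\subsection{Tools for passing from local to global}

The first tool is the classical estimate for the Dikin ellipsoid at the analytic center. We follow the textbook argument, but we apply it at an arbitrary point and keep the gradient term.

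\begin{lem}\label{lem:radius}
	For all $\bx\in\Omega$ and $\bz\in\oOm$,
	$$\|\bz-\bx\|_{\bx}\leq\theta-\bg(\bx)\T(\bz-\bx)\,.$$
\end{lem}
\Proof Put $\bh:=\bz-\bx$, $r:=\|\bh\|_{\bx}$ and $s:=1/(1+\sqrt\nu)$. The point $\bx+s\bh$ lies in $\Omega$. Lemma~\ref{lem:standard}(c) at this point gives $\bg(\bx+s\bh)\T\bh\leq\nu/(1-s)$. Lemma~\ref{lem:standard}(b) gives
\begin{align*}
	s\,\big(\bg(\bx+s\bh)-\bg(\bx)\big)\T\bh\geq\frac{s^2r^2}{1+sr}\geq sr-1\,.
\end{align*}
Hence $r\leq1/s+\nu/(1-s)-\bg(\bx)\T\bh$. The first two terms add up to $\theta$. \Qed

\begin{thm}[Global minorant]\label{thm:minorant}
	Let $\tau>0$, and let $\bx\in\Omega$ satisfy
	$$\nabla q(\bx)+\tau\,\bg(\bx)=\mathbf{0}\,,\qquad\bQ+\tau\,\bH(\bx)\succeq0\,,$$
	as every local minimizer of \eqref{eqn:barrierproblem} does. Put $\gamma(\bz):=\nabla q(\bx)\T(\bz-\bx)$.

	Then every $\bz\in\oOm$ satisfies $\gamma(\bz)\geq-\tau\theta$ and
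	\begin{align*}
		q(\bz)\geq q(\bx)+\gamma(\bz)-\frac{\big(\tau\theta+\gamma(\bz)\big)^2}{2\tau}\,.
	\end{align*}
\end{thm}
\Proof Let $\bh:=\bz-\bx$. By stationarity, Lemma~\ref{lem:radius} becomes $0\leq\|\bh\|_{\bx}\leq\theta+\gamma(\bz)/\tau$. The inertia condition gives $\bh\T\bQ\bh\geq-\tau\|\bh\|_{\bx}^2$. Insert both into $q(\bz)=q(\bx)+\gamma(\bz)+\frac12\bh\T\bQ\bh$. \Qed

An algorithm can meet these hypotheses only approximately. Lemma~\ref{lem:terminal} below is the version that the method uses.

\section{The method}

The method maintains a finite set $\cL$ of feasible points and has three phases. Phase~1 initializes $\cL$ from the Dikin ellipsoid at $\bx_0$. Phase~2 descends on the barrier problem, with a value of $\tau$ that is proportional to the current spread. Phase~3 maximizes the linearized objective.

Phases~2 and~3 form a \emph{round}. We will show that a round either doubles the spread, or proves that the best point of $\cL$ has the desired ratio.

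\subsection{Phase 1}

Write $\bH_0:=\bH(\bx_0)$ and $\mu:=\max\{|\bh\T\bQ\bh|:\|\bh\|_{\bx_0}\leq1\}$. We compute two vectors with $\|\bu\|_{\bx_0}=\|\bv\|_{\bx_0}=1$ and
\begin{align}
	|\bu\T\bQ\bu|\geq\mu/2\,,\qquad\nabla q(\bx_0)\T\bv=\|\nabla q(\bx_0)\|^*_{\bx_0}\,.\label{eqn:uv}
\end{align}
The vector $\bv$ costs one linear system. If $\bQ=0$, then $\bu$ is arbitrary. Otherwise we start from $t:=\big(\tr((\bH_0^{-1}\bQ)^2)\big)^{1/2}$, which lies in $[\mu,\sqrt n\,\mu]$, and halve $t$ until one of the matrices $t\bH_0\pm\bQ$ is not positive semidefinite. At that moment $t\geq\mu/2$, so the normalized witness serves as $\bu$. This takes $\cO(\log2n)$ eliminations.

The initial set is
\begin{align*}
	\cL_0:=\{\bx_0,\ \bx_0+\bu,\ \bx_0-\bu,\ \bx_0+\bv,\ \bx_0-\bv\}\,.
\end{align*}
It lies in $\oOm$ by Lemma~\ref{lem:standard}(a). The next lemma is the classical quadratic bound. We need it only to limit the cost of the later phases.

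\begin{lem}\label{lem:phase1}
	Every $\bz\in\oOm$ satisfies $\|\bz-\bx_0\|_{\bx_0}\leq2\theta$. Moreover, $R\leq18\,\theta^2\spr(\cL_0)$.
\end{lem}
\Proof For $r:=\|\bz-\bx_0\|_{\bx_0}$, Lemma~\ref{lem:radius} gives $r\leq\theta+r/9$, so $r\leq2\theta$. Put $S:=\spr(\cL_0)$. From
\begin{align*}
	\bu\T\bQ\bu&=q(\bx_0+\bu)+q(\bx_0-\bu)-2\,q(\bx_0)\,,\\
	2\,\nabla q(\bx_0)\T\bv&=q(\bx_0+\bv)-q(\bx_0-\bv)
\end{align*}
we obtain $\mu\leq4S$ and $\|\nabla q(\bx_0)\|^*_{\bx_0}\leq S/2$. Therefore
$$|q(\bz)-q(\bx_0)|\leq\theta S+8\,\theta^2S\leq9\,\theta^2S$$
for all $\bz\in\oOm$. \Qed

If $\spr(\cL_0)=0$, then $q$ is constant and we are done. From now on the spread is positive.

\subsection{Phase 2}

A round begins with the choices
\begin{align*}
	S:=\spr(\cL)\,,\qquad\tau:=\frac{9S}\theta\,,\qquad\phi:=\frac1\tau\,q+\Gamma\,.
\end{align*}
Algorithm~\ref{algo:descent} decreases $\phi$ by steps of negative curvature and by Newton steps with an inertia correction. Schemes of this kind are standard, see \cite{Ye98,HaeserLiuYe,DvurechenskyStaudigl}. The algorithm returns either when $q$ has dropped by $2S$, or when neither step is available. In the second case we call the returned point \emph{terminal}.

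\begin{algorithm}
	\caption{Descent on the barrier problem}
	\label{algo:descent}
	\begin{algorithmic}[1]
		\Procedure{Descent}{$\tau,S$}
		\State $\bx:=\bx_0$
		\While{$q(\bx)>q(\bx_0)-2S$}
			\If{$\bQ+3\tau\bH(\bx)$ is not positive semidefinite}
				\State find $\bu$ with $\|\bu\|_{\bx}=1$, \ $\bu\T\bQ\bu<-3\tau$, \ $\nabla\phi(\bx)\T\bu\leq0$
				\State $\bh:=\bu/2$
			\Else
				\State $\bW:=\bQ/\tau+4\bH(\bx)$, \quad $\lambda:=\big(\nabla\phi(\bx)\T\bW^{-1}\nabla\phi(\bx)\big)^{1/2}$
				\If{$\lambda\leq1/4$}
					\State \Return $\bx$ \Comment{terminal}
				\EndIf
				\State $\bh:=-\bW^{-1}\nabla\phi(\bx)/(4\lambda)$
			\EndIf
			\State $\bx:=\bx+\bh$
		\EndWhile
		\State \Return $\bx$
		\EndProcedure
	\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:steps}
	Algorithm~\ref{algo:descent} stays in $\Omega$ and returns after at most $16\,\theta$ steps.
\end{lem}
\Proof For $\|\bh\|_{\bx}\leq1/2$, Lemma~\ref{lem:standard}(a) gives $\bx+\bh\in\Omega$ and
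\begin{align}
	\phi(\bx+\bh)-\phi(\bx)\leq\nabla\phi(\bx)\T\bh+\frac1{2\tau}\,\bh\T\bQ\bh+\|\bh\|_{\bx}^2\,.\label{eqn:majorant}
\end{align}
A curvature step has $\|\bh\|_{\bx}=1/2$, and the right-hand side is at most $-3/8+1/4=-1/8$.

For a Newton step we have $\bW\succeq\bH(\bx)$ and $\bh\T\bW\bh=1/16$, so $\|\bh\|_{\bx}\leq1/4$. The right-hand side of \eqref{eqn:majorant} is at most
$$-\frac\lambda4+\frac12\,\bh\T\bW\bh\leq-\frac1{16}+\frac1{32}=-\frac1{32}\,.$$

Thus $k$ steps decrease $\phi$ by at least $k/32$. By Lemma~\ref{lem:standard}(d), the barrier accounts for at most $1$ of this decrease. Hence
$$q(\bx_0)-q(\bx)\geq\frac{9S}\theta\Big(\frac k{32}-1\Big)\,.$$
This is at least $2S$ for $k=\lceil32+64\,\theta/9\rceil$. Since $\theta\geq4$, that number is at most $16\,\theta$. \Qed

\begin{lem}\label{lem:terminal}
	Let $\bx$ be terminal, and let $\bz\in\oOm$ satisfy $\nabla q(\bx)\T(\bz-\bx)\leq\tau\theta$. Then
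	$$q(\bx)-q(\bz)\leq(24\,\theta-1)\,\tau\theta\,.$$
\end{lem}
\Proof Put $\bh:=\bz-\bx$ and
\begin{align*}
	r:=\|\bh\|_{\bx}\,,\qquad\kappa:=\frac{\bh\T\bQ\bh}\tau\,,\qquad\sigma:=\theta+\frac{\nabla q(\bx)\T\bh}\tau\,.
\end{align*}
The hypothesis says $\sigma\leq2\theta$, and the quantity to be bounded is
\begin{align}
	\frac{q(\bx)-q(\bz)}\tau=\theta-\sigma-\frac\kappa2\,.\label{eqn:gap}
\end{align}
Since $\bx$ is terminal, we have $\kappa\geq-3r^2$. The Cauchy--Schwarz inequality in the norm of $\bW$ gives
\begin{align*}
	|\nabla\phi(\bx)\T\bh|\leq\frac14\sqrt{\kappa+4r^2}\leq\frac{\sqrt{\kappa_+}}4+\frac r2\,.
\end{align*}
We have $\bg(\bx)=\nabla\phi(\bx)-\nabla q(\bx)/\tau$, so Lemma~\ref{lem:radius} reads $r\leq\sigma-\nabla\phi(\bx)\T\bh$. Together,
\begin{align}
	0\leq\frac r2\leq\sigma+\frac{\sqrt{\kappa_+}}4\,.\label{eqn:rsigma}
\end{align}

Suppose $\kappa>0$. By \eqref{eqn:rsigma}, the value \eqref{eqn:gap} is at most $\theta+\sqrt\kappa/4-\kappa/2\leq\theta+1/32$. This is less than $24\,\theta^2-\theta$.

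Suppose $\kappa\leq0$. By \eqref{eqn:rsigma}, we have $0\leq r\leq2\sigma$, and hence $-\kappa\leq12\,\sigma^2$. So \eqref{eqn:gap} is at most $\theta-\sigma+6\,\sigma^2$. This function is convex in $\sigma\in[0,2\theta]$, and its values at the endpoints are $\theta$ and $24\,\theta^2-\theta$. \Qed

\subsection{Phase 3}

Let $\bx$ be the point from phase~2. We test whether the hypothesis of Lemma~\ref{lem:terminal} holds for all feasible points at once. With Theorem~\ref{thm:path} we compute $\by\in\Omega$ such that
\begin{align}
	\nabla q(\bx)\T\by\geq\max_{\bz\in\oOm}\nabla q(\bx)\T\bz-S\,.\label{eqn:ascent}
\end{align}
Then we replace $\cL$ by $\cL^+:=\cL\cup\{\bx,\ \by,\ (\bx+\by)/2\}$.

\begin{lem}\label{lem:round}
	Phase~3 takes $\cO(\sqrt\nu\,\log2\nu)$ Newton steps. If $\spr(\cL^+)<2S$, then
	$$q(\bx)-q_{\min}\leq(216\,\theta-9)\,S\,.$$
\end{lem}
\Proof By \eqref{eqn:threepoint}, the range of $\bz\mapsto\nabla q(\bx)\T\bz$ on $\oOm$ is at most $8R$. Since $\cL\supset\cL_0$, Lemma~\ref{lem:phase1} bounds this by $144\,\theta^2S$. The number of steps now follows from Theorem~\ref{thm:path}.

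Let $\spr(\cL^+)<2S$. Both $\bx_0$ and $\bx$ belong to $\cL^+$. So $q(\bx)>q(\bx_0)-2S$, and $\bx$ is terminal. By \eqref{eqn:threepoint} we have $\nabla q(\bx)\T(\by-\bx)\leq8S$. With \eqref{eqn:ascent},
$$\nabla q(\bx)\T(\bz-\bx)\leq9S=\tau\theta\qquad\text{for all }\bz\in\oOm\,.$$
Apply Lemma~\ref{lem:terminal} to a global minimizer $\bz$. \Qed

\subsection{Algorithm and complexity in summary}

Algorithm~\ref{algo:main} puts the three phases together.

\begin{algorithm}
	\caption{The complete method}
	\label{algo:main}
	\begin{algorithmic}[1]
		\Procedure{Solver}{$\bQ,\bc,\Gamma,\nu,\bx_0$}
		\State compute $\bu,\bv$ with \eqref{eqn:uv}, and set $\cL:=\cL_0$ \Comment{phase 1}
		\If{$\spr(\cL)>0$}
			\Repeat
				\State $S:=\spr(\cL)$, \quad $\tau:=9S/\theta$
				\State $\bx:=\textsc{Descent}(\tau,S)$ \Comment{phase 2}
				\State compute $\by$ with \eqref{eqn:ascent} \Comment{phase 3}
				\State $\cL:=\cL\cup\{\bx,\ \by,\ (\bx+\by)/2\}$
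			\Until{$\spr(\cL)<2S$}
		\EndIf
		\State \Return $\cL$ and a point $\hbx\in\cL$ with the smallest value of $q$
		\EndProcedure
	\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
	Assume the two conditions of Section~\ref{sec:statement}. For every quadratic function $q$, Algorithm~\ref{algo:main} returns a set $\cL\subset\oOm$ that contains $\bx_0$, and a point $\hbx\in\cL$, such that
	\begin{align}
		q(\hbx)-q_{\min}\leq(216\,\theta-1)\,\spr(\cL)\,.\label{eqn:certificate}
	\end{align}
	In particular,
	\begin{align*}
		q(\hbx)-q_{\min}\leq\bigg(1-\frac1{216\,(1+\sqrt\nu)^2}\bigg)\,(q_{\max}-q_{\min})\,.
	\end{align*}
	The algorithm uses $\cO(\nu\log2\nu)$ evaluations of $\bg$ and $\bH$, and $\cO\big(n^3(\nu\log2\nu+\log n)\big)$ further arithmetic operations.
\end{thm}
\Proof If $\spr(\cL_0)=0$, then $R=0$ and the claims are clear. Otherwise, each round except the last at least doubles the spread. The spread never exceeds $R$. By Lemma~\ref{lem:phase1}, there are at most $1+\log_2(18\,\theta^2)$ rounds. By Lemmas~\ref{lem:steps} and~\ref{lem:round}, each round has $\cO(\nu)$ steps, and each step costs $\cO(n^3)$ operations. Adding phase~1 gives the stated cost.

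Lemma~\ref{lem:round} applies to the last round. Since $q(\hbx)\leq q(\bx)$ and $S\leq\spr(\cL)$, it gives \eqref{eqn:certificate}. Finally, $\spr(\cL)\leq q_{\max}-q(\hbx)$, so
\begin{align*}
	R=\big(q_{\max}-q(\hbx)\big)+\big(q(\hbx)-q_{\min}\big)\leq216\,\theta\,\big(q_{\max}-q(\hbx)\big)\,.
\end{align*}
\Qed

The right-hand side of \eqref{eqn:certificate} is known at the end of the run. So the method also delivers a guaranteed lower bound on $q_{\min}$.

\section{Lower bounds}\label{sec:lower}

We hide a long spike on the unit ball. For membership oracles this is a known device \cite{Brieden}. A barrier reveals more than membership does, so the task is to build a barrier with parameter $\nu$ that conceals a spike whose length is of order $\sqrt\nu$.

\subsection{A family of barriers}

Let $\nu\geq64$ and $K:=\sqrt\nu$. Define the even function $\psi\in C^3(\R)$ by
\begin{align*}
	\psi(0)=\psi'(0)=0\,,\qquad\psi''(s)=\frac2{1+(K|s|-1)_+^2}\,.
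\end{align*}
With $t=(K|s|-1)_+$ we have $|\psi'''(s)|=4Kt/(1+t^2)^2$. Integration gives $|\psi'|\leq(2+\pi)/K$. Therefore
\begin{align}
	|\psi'''|\leq\sqrt2\,K\,(\psi'')^{3/2}\,,\qquad0\leq\psi(s)\leq\frac{6\,|s|}K\,.\label{eqn:psi}
\end{align}
The function $\chi(s):=s^2-\psi(s)$ satisfies $0\leq\chi(s)\leq s^2$, and it vanishes for $|s|\leq1/K$.

Let $\cW\subset\R^n$ be a finite, possibly empty, set of Euclidean unit vectors with
\begin{align}
	|\bw\T\bw'|\leq\frac1{2K^6}\qquad\text{for all distinct }\bw,\bw'\in\cW\,.\label{eqn:orth}
\end{align}
With $\beta:=1-2/K^2$ we define
\begin{align*}
	f(\bx)&:=\|\bx\|_2^2-\beta\sum_{\bw\in\cW}\chi(\bw\T\bx)\,,\\
	\Omega_{\cW}&:=\{\bx:\|\bx\|_2<K,\ f(\bx)<1\}\,,\qquad\Gamma_{\cW}:=-\nu\log(1-f)\,.
\end{align*}

\begin{lem}\label{lem:spike}
	The set $\Omega_{\cW}$ is open, bounded and convex. The function $\Gamma_{\cW}$ is a self-concordant barrier for it, with parameter $\nu$ and analytic center $\mathbf{0}$.

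	If $\cW$ is empty, then $\Omega_{\cW}$ is the open unit ball. Otherwise it contains $(K/7)\,\bw$ for each $\bw\in\cW$.
\end{lem}
\Proof Fix $\bx$ with $\|\bx\|_2\leq K$. Only the vectors in $\cA:=\{\bw\in\cW:|\bw\T\bx|>1/K\}$ contribute to $f$ and its first three derivatives at $\bx$. Gershgorin's theorem for their Gram matrix gives
\begin{align*}
	\sum_{\bw\in\cA}(\bw\T\bh)^2\leq\Big(1+\frac{|\cA|}{2K^6}\Big)\|\bh\|_2^2\qquad\text{for all }\bh\,.
\end{align*}
The choice $\bh=\bx$ yields $|\cA|/K^2\leq K^2+|\cA|/(2K^4)$, and thus $|\cA|\leq2K^4$. Since $\beta\,(1+K^{-2})\leq1-K^{-2}$, we arrive at
\begin{align}
	\beta\sum_{\bw\in\cA}(\bw\T\bh)^2\leq(1-K^{-2})\,\|\bh\|_2^2\,.\label{eqn:bessel}
\end{align}

In particular $f(\bx)\geq\|\bx\|_2^2/K^2$. Let primes on $f$ denote derivatives at $\bx$ in the direction $\bh$. From $\chi''=2-\psi''$ and \eqref{eqn:bessel} we get
\begin{align*}
	f''\geq\frac2{K^2}\|\bh\|_2^2+\beta\sum_{\bw\in\cA}\psi''(\bw\T\bx)\,(\bw\T\bh)^2\,.
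\end{align*}
So $f$ is convex on the closed ball of radius $K$, and $f\geq1$ on the boundary of that ball. It follows that $\Omega_{\cW}$ is open, bounded and convex, and that $f=1$ on its boundary. By \eqref{eqn:psi},
\begin{align}
	|f'''|&\leq\sqrt2\,K\beta\sum_{\bw\in\cA}\Big(\psi''(\bw\T\bx)\,(\bw\T\bh)^2\Big)^{3/2}\nonumber\\
	&\leq\sqrt{2/\beta}\;K\,(f'')^{3/2}\leq\frac32\,K\,(f'')^{3/2}\,.\label{eqn:fthird}
\end{align}

Now let $\bx\in\Omega_{\cW}$ and $F:=-\log(1-f)$. With $a:=f'/(1-f)$ and $b:=f''/(1-f)\geq0$,
\begin{align*}
	F'=a\,,\qquad F''=a^2+b\,,\qquad F'''=2a^3+3ab+\frac{f'''}{1-f}\,.
\end{align*}
Squaring both sides shows that $|2a^3+3ab|\leq2\,(a^2+b)^{3/2}$. By \eqref{eqn:fthird} and $0<1-f\leq1$, the last term of $F'''$ is at most $\frac32K\,b^{3/2}$ in absolute value. Hence
$$|F'''|\leq\Big(2+\frac32K\Big)(F'')^{3/2}\leq2K\,(F'')^{3/2}\,,\qquad(F')^2\leq F''\,.$$
These are the two defining inequalities for $\Gamma_{\cW}=K^2F$ with parameter $K^2$. The center is $\mathbf{0}$ because $f$ is even.

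The claim for empty $\cW$ is clear. For $\bw\in\cW$ and $s=K/7$, we use $\chi\geq0$ and \eqref{eqn:psi}:
\begin{align*}
	f(s\bw)\leq s^2-\beta\,\chi(s)=(1-\beta)\,s^2+\beta\,\psi(s)\leq\frac2{49}+\frac67<1\,.
\end{align*}
\Qed

In both theorems below, the objective is $q(\bx)=-\|\bx\|_2^2$ and the starting point is $\bx_0=\mathbf{0}$. For non-empty $\cW$ we have $q_{\max}=0$ and $R\geq\nu/49$. Consequently,
\begin{align}
	\text{every point $\hbx$ of ratio $\alpha<\nu/49$ satisfies $\|\hbx\|_2>1$.}\label{eqn:outside}
\end{align}

\subsection{Number of barrier evaluations}

We allow a generous oracle. A query at $\bx$ tells whether $\bx\in\Omega$. If so, it also returns the germ of $\Gamma$ at $\bx$, and thus the value and all derivatives that exist there.

\begin{thm}\label{thm:oracle}
	Let $\nu\geq64$ and $1\leq\alpha<\nu/49$. Consider a randomized algorithm that makes at most $N$ queries and has unlimited computing power.

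	Then there is an instance of \eqref{eqn:QP} in $\R^n$, with barrier parameter $\nu$ and known analytic center, on which the algorithm returns a point of ratio $\alpha$ with probability at most
	$$2\,(N+1)\,\exp\Big(-\frac n{8\nu}\Big)\,.$$
\end{thm}
\Proof Take $\cW=\{\bw\}$, with $\bw$ uniform in $\{\pm1/\sqrt n\}^n$. Call $\bx$ \emph{revealing} if $|\bw\T\bx|>\|\bx\|_2/(2K)$. By Hoeffding's inequality, a fixed point is revealing with probability at most $2\exp(-n/(8\nu))$.

Suppose that $\bx$ is not revealing. If $\|\bx\|_2<2$, then $|\bw\T\bx|<1/K$, so $f=\|\cdot\|_2^2$ near $\bx$. If $\|\bx\|_2\geq2$, then $f(\bx)\geq\|\bx\|_2^2-(\bw\T\bx)^2>1$. In both cases the oracle answers as it does for $\cW=\emptyset$, and $\bx$ is feasible only if $\|\bx\|_2\leq1$.

Fix the random choices of the algorithm and run it with $\cW=\emptyset$. Its queries and its output are at most $N+1$ points that do not depend on $\bw$. If none of them is revealing, then the run with $\cW=\{\bw\}$ is identical, and it fails by \eqref{eqn:outside}. A union bound gives the stated probability on average over $\bw$. Hence the bound holds for some $\bw$. \Qed

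Remark: The same construction explains why Theorem~\ref{thm:main} refers to $q_{\max}$ and not to $q(\bx_0)$. Take the instance above with the fixed parameter $\nu_0=196$, for which $2\bw$ is feasible. For $\nu\geq800\,\nu_0+1$, the function
$$400\,\big(\Gamma_{\cW}(\bx/t)-2\nu_0\log t\big)-(\nu-800\,\nu_0)\log(1-t)$$
is a barrier with parameter $\nu$ for $\{(\bx,t):0<t<1,\ \bx/t\in\Omega_{\cW}\}$. This holds because its first term is a barrier with parameter $800\,\nu_0$ for the conic hull \cite[Proposition~5.1.4]{NN}. The center is $(\mathbf{0},800\,\nu_0/\nu)$. The objective $t^2-\|\bx\|_2^2$ is $\cO(\nu^{-2})$ at the center, and its minimum is at most $-3$. It is non-negative at all feasible points whose part $\bx$ is not revealing. So an algorithm with a subexponential number of queries in $n$ can only guarantee a fraction $\cO(\nu^{-2})$ of the gap at the center.

\subsection{NP-hardness for a fixed parameter}

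The obstruction persists when the algorithm may inspect the program that evaluates the barrier. We use the list-decoding theorem of Guruswami and Sudan \cite{GuruswamiSudan}: given a prime $P$, a set $J\subset\F_P^2$, and positive integers $k,j$ with $j^2>k\,|J|$, one can list all polynomials over $\F_P$ of degree at most $k$ whose graph contains at least $j$ points of $J$, in time polynomial in $P$.

\begin{thm}\label{thm:NP}
	Fix an integer $K\geq8$, and let $\nu=K^2$ and $1\leq\alpha<\nu/49$. Consider instances of \eqref{eqn:QP} with analytic center $\mathbf{0}$ and a barrier $-\nu\log(1-f)$ of parameter $\nu$. Let $f$ be given by a routine that evaluates $f$, $\nabla f$ and $\nabla^2f$ on the ball of radius $K$, to any prescribed number of digits, in polynomial time.

	Then it is NP-hard to find a point of ratio $\alpha$.
\end{thm}
\Proof Given a Boolean formula with $k$ variables, choose a prime $P$ with $64K^{12}k<P\leq128K^{12}k$. Put $n:=P^2$, and index the coordinates of $\R^n$ by $\F_P^2$. To an assignment $\xi\in\{0,1\}^k$ we associate the polynomial $p_\xi(X):=\sum_{i=1}^k\xi_iX^{i-1}$. Let $\bw_\xi$ be the indicator vector of its graph, divided by $\sqrt P$, and let
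$$\cW:=\{\bw_\xi:\ \xi\text{ satisfies the formula}\}\,.$$
Two distinct graphs share fewer than $k$ points. So the inner products lie in $[0,k/P]$, and \eqref{eqn:orth} holds.

We show how to evaluate $f$ at a rational point with $\|\bx\|_2\leq K$. Since $\chi$ is a fixed piecewise elementary function, it suffices to list all $\bw_\xi\in\cW$ with $|\bw_\xi\T\bx|>1/K$. Let $J$ be the set of coordinates where $\bx$ has absolute value at least $1/(2K\sqrt P)$. Then $|J|\leq4K^4P$.

The coordinates outside $J$ contribute at most $1/(2K)$ to $|\bw_\xi\T\bx|$. If the graph of $p_\xi$ meets $J$ in $j$ points, then the coordinates in $J$ contribute at most $K\sqrt{j/P}$. So each vector that we must list has $j\geq P/(4K^4)$. By the choice of $P$,
$$\Big(\frac P{4K^4}\Big)^2>4K^4P\,k\geq k\,|J|\,.$$
List decoding therefore finds all candidates. We discard those that do not come from a satisfying assignment.

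If the formula is unsatisfiable, then every feasible point has $\|\hbx\|_2\leq1$. If it is satisfiable, then a point of ratio $\alpha$ has $\|\hbx\|_2>1$ by \eqref{eqn:outside}. \Qed

\section{Two consequences}

\subsection{Symmetric trust-regions}

When the domain is a trust-region centered at the current iterate, one wants a fraction of the optimal decrease. For such domains, symmetry takes over the role of phase~3, and every local minimizer of the barrier problem gives a guarantee.

\begin{cor}
	Let $\Omega=-\Omega$ and $D:=q(\mathbf{0})-q_{\min}>0$. Let $0<\tau\leq D/(16\,\theta^2)$.

	Then every local minimizer $\bx$ of \eqref{eqn:barrierproblem} satisfies
	$$\min\{q(\bx),\,q(-\bx)\}<q(\mathbf{0})-\tau\theta/2\,.$$
	For the largest admissible $\tau$, this is the fraction $1/(32\,\theta)$ of the optimal decrease.
\end{cor}
\Proof We have $q(\mathbf{0})=0$. Suppose that $q(\pm\bx)\geq-\tau\theta/2$. Let $\bz$ be a global minimizer of $q$. In the notation of Theorem~\ref{thm:minorant},
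$$\gamma(\bz)+\gamma(-\bz)=-2\,\nabla q(\bx)\T\bx=-3\,q(\bx)-q(-\bx)\leq2\,\tau\theta\,.$$
Both terms on the left are at least $-\tau\theta$. So $-\tau\theta\leq\gamma(\bz)\leq3\,\tau\theta$, and the minorant gives
$$-D=q(\bz)\geq-\frac32\,\tau\theta-8\,\tau\theta^2\geq-\frac{3D}{32\,\theta}-\frac D2\,.$$
This is a contradiction. \Qed

\subsection{Polynomial objectives}

Ratio and spread are defined for any objective in the same way. For polynomials of degree $d$, the reduction of He, Li and Zhang \cite{HeLiZhang} to an inscribed ellipsoid gives the ratio $\cO(\nu^d\,n^{(d-2)/2})$ when it is applied to the Dikin ellipsoid. Theorem~\ref{thm:main} halves the exponent of $\nu$.

\begin{thm}\label{thm:poly}
	Fix $d\geq3$, and assume the two conditions of Section~\ref{sec:statement}. For every polynomial $p$ of degree at most $d$, one can compute a point of ratio $\cO(\nu^{d/2}\,n^{(d-2)/2})$ for the minimization of $p$ over $\oOm$. The computation is deterministic, and its cost is polynomial in $n$ and $\nu$. The implied constant depends only on $d$.
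\end{thm}
\Proof Put $\cD:=\oOm-\bx_0$ and $\rho:=432\,\theta$. For a symmetric matrix $\bM$, run Algorithm~\ref{algo:main} on the two functions $\pm(\bx-\bx_0)\T\bM(\bx-\bx_0)$. Let $B$ be the largest absolute value on the two returned sets. Both spreads are at most $2B$. By \eqref{eqn:certificate}, both functions are at least $-\rho B$ on $\oOm$. So we obtain a vector $\bu(\bM)\in\cD$ with
\begin{align}
	|\bh\T\bM\bh|\leq\rho\,|\bu(\bM)\T\bM\,\bu(\bM)|\qquad\text{for all }\bh\in\cD\,.\label{eqn:subroutine}
\end{align}

We first build a small set $\cU\subset\cD$, using the determinant iteration known from the rounding of polytopes \cite{Khachiyan}. Initially $\cU$ is an orthonormal basis for $\|\cdot\|_{\bx_0}$, and $\bSig:=\frac1n\sum_{\bu\in\cU}\bu\bu\T=\frac1n\bH_0^{-1}$. As long as $\bu:=\bu(\bSig^{-1})$ satisfies $\bu\T\bSig^{-1}\bu\geq4n$, we add $\bu$ to $\cU$ and replace $\bSig$ by
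$$\Big(1-\frac1{2n}\Big)\bSig+\frac1{2n}\,\bu\bu\T\,.$$
Each update multiplies the determinant by at least $3\,(1-\frac1{2n})^n\geq3/2$. By Lemma~\ref{lem:phase1} we always have $\tr(\bH_0\bSig)\leq4\theta^2$. So $\det(\bH_0\bSig)$ starts at $n^{-n}$ and never exceeds $(4\theta^2/n)^n$. Hence there are $\cO(n\log\theta)$ updates.

At the end, \eqref{eqn:subroutine} gives $\bh\T\bSig^{-1}\bh\leq4n\rho$ on $\cD$. The matrix $\bSig$ is a convex combination of the matrices $\bu\bu\T$ with $\bu\in\cU$. Therefore, for all $\ba\in\R^n$ and $\bh\in\cD$,
\begin{align}
	|\ba\T\bh|\leq\sqrt{4n\rho}\,\sqrt{\ba\T\bSig\,\ba}\leq\sqrt{4n\rho}\;\max_{\bu\in\cU}|\ba\T\bu|\,.\label{eqn:norming}
\end{align}

Let $T_j:=D^jp(\bx_0)$. We select tuples of vectors from $\cD$. For $j=1$ we select each vector of $\cU$. For $2\leq j\leq d$ and each choice of $\bu_3,\dots,\bu_j\in\cU$, we select $(\bu_1,\dots,\bu_j)$ with $\bu_1=\bu_2=\bu(\bM)$, where $\bM$ is the matrix of $T_j[\cdot,\cdot,\bu_3,\dots,\bu_j]$. Let $E$ be the largest value of $|T_j[\bu_1,\dots,\bu_j]|$ over all selected tuples.

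For $j\geq2$ we apply \eqref{eqn:norming} in $j-2$ arguments and then \eqref{eqn:subroutine}. For $j=1$ we apply \eqref{eqn:norming} once. Since $d\geq3$, in all cases
\begin{align*}
	|T_j[\bh,\dots,\bh]|\leq\rho\,(4n\rho)^{(d-2)/2}E\qquad\text{for all }\bh\in\cD\,.
\end{align*}
By Taylor's formula, the range of $p$ on $\oOm$ is at most $4\,\rho\,(4n\rho)^{(d-2)/2}E$.

Take a tuple that attains $E$, and consider the points
$$\bx_0+t_1\bu_1+\dots+t_j\bu_j\,,\qquad t_i\in\{0,\ 1/d^2,\ 2/d^2,\ \dots,\ d/d^2\}\,.$$
They lie in $\oOm$ because $\sum_it_i\leq1$. By polynomial interpolation in each $t_i$, the mixed derivative $T_j[\bu_1,\dots,\bu_j]$ is a linear combination of the values of $p$ at these points. Its coefficients depend only on $j$ and $d$, and they sum to zero. So the spread of these points is at least $E/C_d$, for a constant $C_d$. The best of them has the stated ratio. \Qed

\section{Outlook}

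We have determined, up to a constant factor, how well a non-convex quadratic function can be minimized relative to its range, when the feasible set is described by a general self-concordant barrier and the dimension is unrestricted. The method needs only Newton steps and inertia tests.

The constants $216$ and $1/49$ are far apart, and we have not tried to optimize either. With the present constant, our guarantee is better than the ellipsoidal one only once $\nu$ is in the hundreds. We have not analyzed rounding errors or run numerical experiments.

The lower bounds use barriers that were built for the purpose. They do not exclude better ratios for particular families of sets, as the example of the box shows. We also do not know whether the ratio of Theorem~\ref{thm:poly} is optimal.

Finally, phase~2 takes $\cO(\nu)$ steps per round, whereas path-following for a linear objective needs only about $\sqrt\nu$. We leave open whether the ratio $\cO(\nu)$ can be reached at that lower cost.

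\end{document}
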